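# Approximate Causal Abstraction of Leontief Systems: Dimension-Free Existence and a Graphical Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for the exact causal abstraction of linear systems place strong restrictions on the partition of the variables. We determine what it costs to abstract approximately over an arbitrary partition. We consider Leontief models, which have non-negative weights and spectral radius below one. Each cluster is described by a vector of at most $N$ weighted averages, and the high-level model must again be Leontief. We prove that every such model, over every partition, has an abstraction with error at most $\alpha$ in every average, under all bounded interventions on whole clusters, in units relative to a baseline equilibrium. The number $N$ depends only on $\alpha$ and the number of clusters. It depends neither on the number of variables nor on how close the spectral radius is to one.

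The cluster graph decides the worst-case value of $N$. It is bounded if the graph is acyclic. It is polynomial in $1/\alpha$ if there are cycles but no cluster has two children in its own strongly connected component. In all other cases it is doubly exponential in a power of $1/\alpha$. When input shares are bounded away from one, we find the sharp rates: $N\asymp\alpha^{-c}$ in the second case, where $c$ is the largest number of cycles met by a directed path, and $\log\log N\asymp 1/\alpha$ in the third.

## 1 Introduction

A structural causal model (SCM) of an economy may have thousands of variables, while the questions put to it concern a handful of sectors. Causal abstraction asks for a small *high-level* model that answers interventional questions about those sectors as the large *low-level* model would (Rubenstein et al., 2017; Beckers & Halpern, 2019).

Anonymous (2027) studies this problem for linear SCMs, including cyclic input-output models. That paper guarantees an exact abstraction, with one number per cluster, when the cluster graph is acyclic and two conditions hold. *All-In* says that if one variable of a cluster has an edge into another cluster, then all of its variables do. *One-Child* says that no cluster has two children. The paper observes that these conditions tend to collapse much of the graph into one cluster, and it asks for tighter conditions that still permit efficient learning.

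A more basic question lies behind this request. Suppose the sectors and their headline aggregates are already chosen, and an error $\alpha$ is acceptable. Is there always a high-level model whose size is independent of the size of the system? If so, which feature of the graph decides that size? To predict an aggregate one must track an average of its suppliers, then an average of their suppliers, and under feedback this regress does not end.

We answer both questions for Leontief models. As an illustration, take three sectors: feed $F$, livestock $L$ and meat $M$. The table gives the worst-case number of averages needed per sector, when input shares are bounded away from one.

| Cluster graph | Averages per sector |
|---|---|
| $F\to L\to M$ and $F\to M$ | at most $4$, with no error |
| $F\to L\to M\to F$ | of order $1/\alpha$ |
| $F\to L\to M\to F$ and $F\to M$ | $\exp(\exp(C/\alpha))$, up to the constant $C$ |

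Branching is cheap, and so is feedback. Branching inside feedback is not. Our contributions are:

1. We prove that every Leontief model has, over every partition, a Leontief abstraction by weighted averages with error at most $\alpha$ and size bounded in terms of $\alpha$ and the number of clusters. It keeps prescribed aggregates and adds no edge to the cluster graph.
2. We show that a weakening of One-Child, the *Feedback One-Child* condition, is necessary and sufficient for the worst-case size to be polynomial in $1/\alpha$. When it fails the size is doubly exponential, so no intermediate growth occurs.
3. For input shares bounded away from one, we give explicit constructions and matching lower bounds. The lower bounds also hold against non-linear monotone high-level models.

Section 2 fixes the definitions and Section 3 states the main theorem. Section 4 gives the constructions and Section 5 the hard instances. Proofs are in Appendix A.

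### 1.1 Related Work

Massidda et al. (2024) characterize exact linear abstractions of acyclic models, and Anonymous (2027) extends the algebraic characterization to Leontief models. Massidda et al. (2026) add macro-variables to a partial abstraction of an acyclic model to restore causal sufficiency. Approximate abstraction is due to Beckers et al. (2020). Kekić et al. (2024) and Zhu et al. (2024) learn abstractions by minimizing a consistency loss. These works do not bound the size needed to reach a given error on an arbitrary model. In economics, Hatanaka (1952) gives the condition for exact aggregation of an input-output table, and Simon & Ando (1961) treat nearly decomposable systems.

Our algebraic condition is an approximate *intertwining* of Markov chains (Rogers & Pitman, 1981; Diaconis & Fill, 1990). The closest work we know is that of Avena et al. (2017). They construct approximate intertwinings of reversible chains, with errors controlled by the spectrum and with no prescribed partition. Exact counterparts arise in positive realization (Benvenuti & Farina, 2004) and in the reduction of hidden Markov models (Grigoletto & Ticozzi, 2022).

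Several ingredients are borrowed. Gradual interpolation between two orbits goes back to Berg (1975), and approximate eigenvectors obtained from the resolvent are standard (Trefethen & Embree, 2005). Splitting a word recursively by the letters it contains follows Green & Rees (1952). Our three classes of graphs also govern the growth of regular languages (Szilard et al., 1992). The acyclic case of our theorem is elementary and is included for completeness.

## 2 Background

**Notation.** For a row vector, $\|\cdot\|$ is the $\ell_1$ norm. For a matrix it is the largest $\ell_1$ norm of a row. Distances between row vectors are in $\ell_1$. We write $\langle x\rangle=x/\|x\|$ and use the inequality
$$\|\langle x\rangle-\langle y\rangle\|\le 2\|x-y\|/\|y\|.\tag{1}$$

A partition has non-empty clusters $\pi(1),\dots,\pi(k)$. Its *cluster graph* $Q$ has an edge $j\to i$, for $j\ne i$, when a variable of $\pi(j)$ is a parent of a variable of $\pi(i)$. A *backward walk* from $i$ is a sequence $\sigma=(j_1,\dots,j_m)$, $m\ge0$, with $j_m\to\cdots\to j_1\to i$ in $Q$.

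Consider a linear SCM $\mathbf X=\mathbf A^T\mathbf X+\mathbf U$ with $\mathbf A\ge0$ and $\rho(\mathbf A)<1$. Any positive baseline value of $\mathbf U$ gives a positive baseline value of $\mathbf X$. Dividing each variable by its baseline puts the model in the following form.

**Definition 1 (Leontief model).** A *Leontief model* has equations
$$X_s=\sum_r a_{rs}X_r+\kappa_sU_s,\qquad a_{rs}\ge0,\qquad \kappa_s=1-\sum_ra_{rs}>0.$$
Its *input share* is $\max_s\sum_r a_{rs}$.

By linearity, the same equations govern relative deviations from the baseline. We write $\mathcal M(\mathbf u,\mathbf V\leftarrow\mathbf v)$ for the solution in context $\mathbf u$ under a hard intervention.

**Definition 2 (Index abstraction).** An *index* of cluster $i$ is a probability vector on $\pi(i)$. An *abstraction of width at most $N$* consists of:

- a non-empty list $W_i$ of at most $N$ indices for each cluster, defining $\tau(\mathbf x)=(t\,\mathbf x_{\pi(i)})_{i,\,t\in W_i}$;
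- a Leontief model $\mathcal M_{\mathcal H}$ on variables $Y_t$, grouped into the vectors $\mathbf Y_i=(Y_t)_{t\in W_i}$;
- an exogenous map $\gamma$, given by $\tilde U_t=s_t\mathbf U_{\pi(i)}$ for $t\in W_i$, where $s_t$ is an index of cluster $i$.

Its *error* is the maximum of
$$\big\|\tau(\mathcal M_{\mathcal L}(\mathbf u,\mathbf X_{\pi(\Theta)}\leftarrow\mathbf v))-\mathcal M_{\mathcal H}(\gamma(\mathbf u),\mathbf Y_\Theta\leftarrow\tau_\Theta(\mathbf v))\big\|_\infty$$
over all $\Theta\subseteq\{1,\dots,k\}$ and all $\mathbf u,\mathbf v$ with entries in $[-1,1]$.

Both maps are constructive, so independent low-level noise stays independent across clusters. Indices of the same cluster may overlap. Width one and error zero give the consistency equations of Anonymous (2027), with aggregation weights on the simplex. That paper also requires cyclic high-level models to be non-negative.

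Beckers & Halpern (2019) ask in addition that $\tau$ and $\gamma$ be surjective. We do not impose this, which only strengthens our lower bounds. If every cluster has at least $N$ variables, an arbitrarily small perturbation of the $s_t$, and of all but one index per cluster, makes both maps surjective. The error then changes arbitrarily little.

For the lower bounds we allow more general high-level models. Call a high-level SCM, possibly non-linear and with any exogenous map, *monotone* if the following holds in every context: when all clusters except $i$ are intervened on, each coordinate of $\mathbf Y_i$ is a non-decreasing function of the intervened values. Leontief models are monotone.

## 3 Leontief Abstractions

### 3.1 Problem Setup

For $0<\mu\le1$, let $N_\mu(Q,\alpha)$ be the least $N$ with the following property. For every Leontief model with input share at most $\mu$, every partition with cluster graph $Q$, and all prescribed indices $b_1,\dots,b_k$, there is an abstraction of width at most $N$ and error at most $\alpha$ with $b_i\in W_i$. The case $\mu=1$ covers all Leontief models. The number of variables is unrestricted, so it is not clear that $N_\mu(Q,\alpha)$ is finite.

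Solving the equations inside cluster $i$ gives
$$\mathbf X_{\pi(i)}=\sum_{j\to i}\mathbf P_{ij}\mathbf X_{\pi(j)}+\mathbf D_i\mathbf U_{\pi(i)},$$
where
$$\mathbf P_{ij}=(\mathbf I-\mathbf A_{ii}^T)^{-1}\mathbf A_{ji}^T,\qquad \mathbf D_i=(\mathbf I-\mathbf A_{ii}^T)^{-1}\operatorname{diag}(\kappa_{\pi(i)}).$$
These matrices are non-negative, and together their entries in each row sum to one. Row $s$ of $\mathbf D_i$ has sum at least $\kappa_s$. They therefore define an object of the following kind.

**Definition 3 (Chain over $Q$).** A *chain over $Q$* is a finite Markov chain in which each cluster $i$ has a set $\Omega_i$ of *live* states and a set of absorbing *terminal* states. From a state in $\Omega_i$, the chain moves either to $\Omega_j$ for a parent $j$ of $i$, according to $\mathbf P_{ij}$, or to a terminal state of cluster $i$, according to $\mathbf D_i$. The second event has positive probability.

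For a Leontief model, the live states are the endogenous variables and the terminal states are the exogenous ones. Let $\mathbf H_\Theta(z,\cdot)$ be the law of the first state that is terminal or lies in a cluster of $\Theta$, starting from $z$ and including time zero. By first-step analysis, the solution under an intervention on $\Theta$ is $\mathbf x=\mathbf H_\Theta(\mathbf v,\mathbf u)$.

### 3.2 An Algebraic Condition

**Definition 4 (Closed family).** Non-empty finite lists $W_i$ of probability vectors on $\Omega_i$ are *$\varepsilon$-closed* if each $t\in W_i$ has a successor $t^j\in W_j$ for each parent $j$, such that
$$\sum_{j\to i}\|t\mathbf P_{ij}-q_{tj}\,t^j\|\le\varepsilon,\qquad q_{tj}:=\|t\mathbf P_{ij}\|.$$

Such a family defines a Leontief model whose edges follow $Q$:
$$Y_t=\sum_{j\to i}q_{tj}Y_{t^j}+t\mathbf D_i\mathbf U_{\pi(i)}\qquad(t\in W_i).\tag{2}$$

**Lemma 1.** *Suppose that, from every state, a chain is still live after $n$ steps with probability at most $1/4$. Take an $\varepsilon$-closed family with $n\varepsilon\le1/4$. For any $\Theta$ and any $\mathbf u,\mathbf v$ with entries in $[-1,1]$, let $\mathbf x=\mathbf H_\Theta(\mathbf v,\mathbf u)$. Let $\mathbf y$ solve (2) with $Y_t\leftarrow t\mathbf v$ in the clusters of $\Theta$. Then $|t\mathbf x-y_t|\le2n\varepsilon$ for every $t$.*

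A form of closure is also necessary.

**Lemma 2.** *Suppose a Leontief model has no edges inside clusters, and that the indices $W_i$ have error at most $\alpha$ with some monotone high-level model. Then $\operatorname{dist}(t\mathbf P_{ij},\operatorname{cone}W_j)\le2\alpha$ for every $t\in W_i$ and every parent $j$ of $i$.*

### 3.3 A Necessary and Sufficient Graphical Condition

**The Feedback One-Child condition:** every node of $Q$ has at most one child in its own strongly connected component.

Equivalently, each component is a single node or a directed cycle. Acyclicity implies the condition, and so does One-Child. It can be checked in linear time. When it holds, let $c$ be the largest number of cycles met by a directed path.

**Theorem 3 (Trichotomy).** *Fix a cluster graph $Q$ on $k$ nodes and $\mu\in(0,1)$. The following hold for all sufficiently small $\alpha>0$, with constants depending only on $Q$ and $\mu$.*

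*(a) If $Q$ is acyclic, then $N_1(Q,0)\le2^{k-1}$.*

*(b) If $Q$ has a cycle and satisfies Feedback One-Child, then*
$$N_\mu(Q,\alpha)\asymp\alpha^{-c},\qquad \alpha^{-c}\lesssim N_1(Q,\alpha)\lesssim\alpha^{-c(k+1)}.$$

*(c) If $Q$ violates Feedback One-Child, then*
$$\log\log N_\mu(Q,\alpha)\asymp\alpha^{-1},\qquad \alpha^{-1}\lesssim\log\log N_1(Q,\alpha)\lesssim\alpha^{-(k+1)}.$$

*The abstractions in the upper bounds have edges only along $Q$. The lower bounds hold for models satisfying All-In, and against all monotone high-level models. The lower bound in (c) holds even if no index is prescribed.*

There are finitely many graphs on $k$ nodes. Hence a width depending only on $k$ and $\alpha$ suffices for all Leontief models and all partitions into $k$ clusters.

## 4 Learning Abstractions

By Lemma 1, it suffices to find a small closed family for a short-lived chain. We first build the families and then shorten the chain.

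### 4.1 Cycles Without Branching

Around one cycle, we blend an index gradually into an approximate eigenvector. The difficulty is that the mass of the orbit may fluctuate, so the speed of blending must adapt to it.

**Lemma 4.** *Let $\mathbf K$ be a non-negative square matrix, $w$ a probability vector and $L\ge2$ an integer. There is a list of at most $2L+1$ probability vectors, containing $w$, such that each member $t$ either has $t\mathbf K=0$ or has $\langle t\mathbf K\rangle$ within $4/L$ of a member.*

**Proposition 5.** *If $Q$ satisfies Feedback One-Child and $L\ge2$, every chain over $Q$ has a $(4/L)$-closed family of size $O(L^c)$ containing any prescribed $b_1,\dots,b_k$. If $Q$ is acyclic, there is such a family that is $0$-closed and has at most $2^{k-1}$ members per cluster.*

### 4.2 Arbitrary Cluster Graphs

Under branching, blending can fail. Along a suitable walk the old index may outweigh the new one, and then it is never forgotten. We prevent this by blending each index into an *anchor* that gives almost the same mass to every short walk. Boundedly many anchors suffice.

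**Proposition 6.** *For every $Q$ and every $L\ge2$, every chain over $Q$ has an $(8/L)$-closed family of size $\exp(\exp(O(L)))$ containing any prescribed $b_1,\dots,b_k$.*

In both propositions the constants depend only on $Q$, and the proofs are algorithms. They use a number of matrix operations that depends only on $Q$ and $L$. Each use of Lemma 4 also requires solving one scalar equation.

### 4.3 Input Shares Close to One

When the input share approaches one, the chain can live arbitrarily long and one-step errors accumulate. The next lemma shows that interventions on clusters can hardly distinguish any chain from one with a bounded expected lifetime.

**Lemma 7 (Shortening).** *Take a chain over $Q$, with $k\ge2$, and let $0<\eta<1$. There is a second chain over $Q$ with the same terminal states, and a cluster-preserving map $\varphi$ from its live states onto those of the first, with these properties.*

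*(i) From every state, the expected number of steps to termination is at most $k(2/\eta)^k$.*

*(ii) For every live state $\xi$ and every $\Theta$, the image under $\varphi$ of the hitting law $\hat{\mathbf H}_\Theta(\xi,\cdot)$ of the second chain is within $4k^2\eta$ of $\mathbf H_\Theta(\varphi(\xi),\cdot)$. Here $\varphi$ fixes terminal states.*

The proof deletes random stretches of a sample path. It does so in a way that reveals almost nothing about the remainder of the path.

## 5 Hard Instances

Choose a partial map $\Phi_{ij}$ from $\pi(i)$ to $\pi(j)$ for each edge $j\to i$, and identify it with its $0$–$1$ matrix. Put $\beta=\mu/(2k)$ and let $0<\alpha\le\beta$. The associated *map model* has no edges inside clusters, and
$$\mathbf A_{ji}^T=\beta\,\Phi_{ij}+\frac{\alpha}{|\pi(j)|}\mathbf 1\mathbf 1^T\qquad\text{for } j\to i.$$
Its input share is below $\mu$ and its cluster graph is $Q$. These blocks are positive, so All-In holds. Write $\Phi_\sigma$ for the product of the maps along a backward walk $\sigma$, and put $\zeta=6k\alpha/\mu$.

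**Lemma 8.** *Suppose indices for a map model have error at most $\alpha$ with a monotone high-level model. If $t\in W_i$ and $\sigma$ is a backward walk of length $n$ from $i$ to $j$, then*
$$\operatorname{dist}(t\Phi_\sigma,\operatorname{cone}W_j)\le(1+\zeta)^n-1.$$

**Proposition 9.** *In case (b) of Theorem 3, for all small $\alpha$ there are a map model and prescribed indices for which error at most $\alpha$, with a monotone high-level model, requires width $\gtrsim\alpha^{-c}$.*

**Proposition 10.** *Suppose $Q$ violates Feedback One-Child. Let $\ell\ge1$, $M=\lceil\exp(2^\ell/8)\rceil$ and $0<\alpha\le\mu/(1800k^2(\ell+1))$. There is a map model with $O(M\log M)$ variables in which error at most $\alpha$, with a monotone high-level model, requires width at least $M/10$. No index needs to be prescribed.*

Thus there are models with $p$ variables that need order $p/\log p$ indices to reach an error of order $1/\log\log p$.

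## 6 Discussion

Once a cluster may be described by several averages, no graphical condition is needed for the existence of a Leontief abstraction of bounded size. The graph determines its cost instead. All-In does not affect the worst-case rate, and One-Child matters only inside feedback components. This gives a criterion for choosing a partition: keep every strongly connected component of the cluster graph a single node or a single cycle.

The bounds are worst-case, and a particular economy may need far fewer indices. The lower bounds concern non-negative averages and monotone high-level models; we claim none for signed weights. For $\mu=1$ we have determined the growth class but not the exact exponent. Finally, the existence theorem does not extend to all monotone non-linear low-level models, as Appendix B shows.

## A Mathematical Proofs

### A.1 Proof of Lemma 1

Let $\mathbf W$ have the indices as rows, extended by zeros. Let $\mathbf P$ be the transition matrix between live states, and let $\tilde{\mathbf P}$ be the matrix of the coefficients $q_{tj}$ in (2). Closure says that $\|\mathbf{WP}-\tilde{\mathbf P}\mathbf W\|\le\varepsilon$.

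Both $\mathbf P$ and $\tilde{\mathbf P}$ have norm at most one, so telescoping gives $\|\mathbf{WP}^n-\tilde{\mathbf P}^n\mathbf W\|\le n\varepsilon$. Hence
$$\|\tilde{\mathbf P}^n\|=\|\tilde{\mathbf P}^n\mathbf W\|\le\tfrac14+n\varepsilon\le\tfrac12,\qquad\text{and so}\qquad\sum_{m\ge0}\|\tilde{\mathbf P}^m\|\le2n.$$

The vector $\Delta=\mathbf{Wx}-\mathbf y$ vanishes on the intervened clusters. On the other clusters it equals $(\mathbf{WP}-\tilde{\mathbf P}\mathbf W)\mathbf x+\tilde{\mathbf P}\Delta$. Since $\|\mathbf x\|_\infty\le1$, we have $|\Delta|\le\varepsilon\mathbf 1+\tilde{\mathbf P}|\Delta|$ entrywise. Iterating gives $|\Delta|\le2n\varepsilon\mathbf 1$. ∎

### A.2 Proof of Lemma 2

By duality, the distance is the maximum of $t\mathbf P_{ij}\mathbf v$ over those $\mathbf v\in[-1,1]^{\pi(j)}$ with $t'\mathbf v\le0$ for all $t'\in W_j$. Fix such a $\mathbf v$ and take $\mathbf u=0$.

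Intervene on all clusters except $i$, setting $\pi(j)$ to $\mathbf v$ and the others to zero. The low-level value of the index $t$ is $t\mathbf P_{ij}\mathbf v$. With zero in place of $\mathbf v$, it is $0$. By monotonicity, the high-level prediction in the first case is at most the prediction in the second. Each prediction is within $\alpha$ of the low-level value, so $t\mathbf P_{ij}\mathbf v\le2\alpha$. ∎

### A.3 Proof of Lemma 4

If $w\mathbf K^n=0$ for some $n\le2L+1$, take the normalized non-zero iterates of $w$. Assume otherwise.

For $\lambda>\rho(\mathbf K)$, the function $g(\lambda)=\|\sum_{n\ge0}(\mathbf K/\lambda)^n\|$ is continuous and tends to $1$ at infinity. It is unbounded as $\lambda\downarrow\rho(\mathbf K)$. This follows from Perron–Frobenius if $\rho(\mathbf K)>0$, and from $\mathbf K\neq0$ otherwise. Choose $\lambda$ with $g(\lambda)=L$ and replace $\mathbf K$ by $\mathbf K/\lambda$, which does not affect the claim.

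Take a row $r$ attaining the norm, and put $z=L^{-1}e_r\sum_{n\ge0}\mathbf K^n$. This is a probability vector with $z\mathbf K=z-e_r/L$.

Write $w_n=w\mathbf K^n$ and $m_n=\|w_n\|$. The choice of $\lambda$ gives $\sum_{j\ge n}m_j\le Lm_n$ for every $n$. Define
$$\theta=\frac1L\sum_{j=L+1}^{2L}m_j,\qquad d_n=\frac{1/m_n}{\sum_{j=L+1}^{2L}1/m_j}\quad(L<n\le2L).$$
Then $m_n\ge\theta$ for $n\le L$. The $d_n$ sum to one, and Cauchy–Schwarz gives $d_nm_n\le\theta/L$. Set
$$\nu_n=\begin{cases}w_n+(n/L)\,\theta z,&0\le n\le L,\\ (1-d_{L+1}-\dots-d_n)\,w_n+\theta z,&L<n\le2L.\end{cases}$$
Thus $\nu_0=w$ and $\nu_{2L}=\theta z$. Put $\nu_{2L+1}=\nu_{2L}$.

For $0\le n\le2L$ we have $\|\nu_n\mathbf K-\nu_{n+1}\|\le2\theta/L$. Indeed, the term $z\mathbf K-z$ contributes at most $\theta/L$, and so does the change of coefficients. Also $\|\nu_{n+1}\|\ge\theta$. By (1), the list $\langle\nu_0\rangle,\dots,\langle\nu_{2L}\rangle$ has the required property. ∎

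### A.4 Proof of Proposition 5

Process the strongly connected components with children before parents. The *seeds* of cluster $j$ are $b_j$ and the vectors $\langle t\mathbf P_{ij}\rangle$. Here $i$ ranges over the children of $j$ in earlier components, and $t\in W_i$ satisfies $t\mathbf P_{ij}\ne0$. Transitions between components thus have exact successors. When $t\mathbf P_{ij}=0$, any successor will do.

If the component is a single node $j$, let $W_j$ consist of its seeds.

If the component is a cycle, treat each seed $w$ of each of its clusters $j$ as follows. Apply Lemma 4 to $w$ and the product $\mathbf K$ of the blocks around the cycle from $j$ back to $j$. Add the resulting list to $W_j$. Add the normalized non-zero images of its members under the proper partial products to the other clusters of the cycle. Only the step that closes the cycle can be inexact, and it contributes at most $4/L$.

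A cycle multiplies the number of its seeds by $O(L)$. By induction, a component has $O(L^{c'})$ indices if directed paths starting in it meet at most $c'$ cycles.

If $Q$ is acyclic, all successors are exact. Moreover $|W_j|$ is at most the number of directed paths starting at $j$, including the trivial path, and this is at most $2^{k-1}$. ∎

### A.5 Proof of Proposition 6

Put $\delta=1/(kL)$ and $\mathbf P'_{ij}=\mathbf P_{ij}+\delta\mathbf 1b_j$ for each edge $j\to i$. For a probability vector $w$ on $\Omega_i$ and a backward walk $\sigma$ from $i$, let $w[\sigma]$ be $w$ multiplied by the blocks $\mathbf P'$ along $\sigma$. If $|\sigma|\le L$, then $\delta^L\le\|w[\sigma]\|\le2^L$.

The *profile* of $w$ consists of $i$ and the integers $\lfloor\log_2\|w[\sigma]\|\rfloor$ for $|\sigma|\le L$. There are at most $k^L$ such walks, so the number of profiles is at most
$$R=k\,\big(L\log_2(2kL)+2\big)^{k^L}.$$

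Start with the seeds $b_1,\dots,b_k$ and process the seeds one at a time. If a seed $w$ has a profile not seen before, make $w$ the *anchor* of that profile. Then add all $\langle w[\sigma]\rangle$ with $|\sigma|=L$ as new seeds. The process ends with at most $k+Rk^L$ seeds.

For a seed $w$ whose profile has anchor $w^*$, and for $|\sigma|=m\le L$, define
$$t(w,\sigma)=\big\langle(1-m/L)\,w[\sigma]+(m/L)\,w^*[\sigma]\big\rangle.$$
For $m=0$ this is $w$, and for $m=L$ it is a seed. The family consists of the $t(w,\sigma)$ with $|\sigma|<L$, so it has $\exp(\exp(O(L)))$ members. Give $t=t(w,\sigma)\in W_i$ the successors $t^j=t(w,\sigma j)$, which belong to the family.

Let $f=\|w[\sigma j]\|$ and $f^*=\|w^*[\sigma j]\|$. They differ by a factor of at most two. Before normalization, the vectors defining $\langle t\mathbf P'_{ij}\rangle$ and $t^j$ differ by at most $(f+f^*)/L$, and each has norm at least $\min(f,f^*)$. So (1) gives $\|\langle t\mathbf P'_{ij}\rangle-t^j\|\le6/L$.

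If $q_{tj}>0$, then (1) also gives $\|\langle t\mathbf P_{ij}\rangle-\langle t\mathbf P'_{ij}\rangle\|\le2\delta/q_{tj}$. Therefore
$$\sum_{j\to i}\|t\mathbf P_{ij}-q_{tj}t^j\|\le\sum_{j\to i}\big(2\delta+6q_{tj}/L\big)\le8/L.\qquad∎$$

### A.6 Proof of Lemma 7

**The construction.** Sample a path $Z_0,Z_1,\dots$ of the given chain. Let $\mathrm{cl}(n)$ be the cluster of $Z_n$ if that state is live, and a special symbol $\dagger$ if it is terminal. A pointer $n$ starts at $0$ and is advanced by the following recursive procedure.

> **Cross$(J)$** is called when $\mathrm{cl}(n)\in J$. Let $e$ be the first time after $n$ with $\mathrm{cl}(e)\notin J$, and let $d=\mathrm{cl}(e-1)$. The call ends as soon as the pointer is at $e$.
>
> If $|J|=1$, move the pointer to $e=n+1$.
>
> Otherwise perform successive *rounds*. A round tosses a fresh coin with probability $\eta$ of heads, sets $R=\{\mathrm{cl}(n)\}$, and repeats these steps:
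> 1. If the coin shows heads and $\mathrm{cl}(n)=d$, jump to $e$.
> 2. Otherwise, if $R=J$, end the round.
> 3. Otherwise call Cross$(R)$. If the pointer is not then at $e$, add $\mathrm{cl}(n)$ to $R$.

Run Cross$(\{1,\dots,k\})$. The *edited path* lists the states at the successive positions of the pointer. Every move goes from the cluster of some $Z_{e-1}$ to the state $Z_e$, so it is allowed by Definition 3.

A round with heads always ends its call. Unless the pointer reaches $e$ earlier, step 1 is tried in every cluster of $J$, including $d$.

**The edited path comes from a finite Markov chain.** Observe the procedure after each move to a live state, once the finished calls have returned and $R$ has been updated. The *open* calls have nested sets $J_1\supsetneq\dots\supsetneq J_m$, with $m\le k$, and each has one open round. Let $R_a$ be the current set of the $a$-th open round. Let $R_a^\circ$ be the set of clusters in which that round has already tried step 1.

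Define the state $\xi$ to consist of $z=Z_n$ and all the sets $J_a,R_a,R_a^\circ$, and put $\varphi(\xi)=z$. We also include, for each $z$, a starting state with no open round. Only states that can occur are kept.

Condition on $n$, on $Z_0,\dots,Z_n$, on the calls and moves so far, and on the coins of all finished rounds. We determine what this reveals about the remaining path $\Gamma=(Z_n,Z_{n+1},\dots)$ and the coins of the open rounds.

- A finished call has $e\le n$, so its behavior does not depend on $\Gamma$.
- A finished round of an open call had tails, so its behavior did not depend on that call's value of $d$.
- An open round has not jumped. This imposes nothing if its coin shows tails. If it shows heads, it imposes $d_a\notin R_a^\circ$, where $d_a$ is determined by $\Gamma$ and $J_a$.

The conditional law of $\Gamma$ and the open coins is therefore proportional to
$$\Pr{}_z(\Gamma)\prod_{a=1}^m\begin{cases}1-\eta&\text{if coin }a\text{ shows tails},\\ \eta\,\mathbb 1\{d_a\notin R_a^\circ\}&\text{if it shows heads}.\end{cases}\tag{3}$$
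This law depends only on $\xi$. The rest of the run is determined by $\xi$, $\Gamma$, the open coins and fresh coins. So the states $\xi$ form a finite time-homogeneous Markov chain.

The total mass in (3) is at most one. Hence *all open coins show tails with conditional probability at least $(1-\eta)^m\ge1-k\eta$, and on that event $\Gamma$ has law $\Pr_z$.* In particular, termination at the next move has positive probability, so we have a chain over $Q$.

**Proof of (i).** Let $T_j$ be the supremum, over fixed paths, of the expected number of moves during a call with $|J|=j$. Then $T_1=1$. The expected number of rounds in a call is at most $1/\eta$, and the calls issued by one round have distinct sizes below $j$. Thus
$$T_j\le1+\eta^{-1}(T_1+\dots+T_{j-1}).$$
For $B_j=1+T_1+\dots+T_j$, with $B_0=1$, this gives $B_j\le(2/\eta)B_{j-1}$, and so $B_j\le(2/\eta)^j$.

Start from any state. Apart from its currently open subcall, an open call of size $j$ needs on average at most $B_{j-1}$ moves to finish its open round, and at most $T_j$ moves afterwards. Summing over the open calls gives at most $k(2/\eta)^k$. The same bound holds from a starting state.

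**Proof of (ii).** Start from $\xi$, with the pointer at $n$, and condition on all open coins showing tails. Let $n^*\ge n$ be the first time with $\mathrm{cl}(n^*)\in\Theta\cup\{\dagger\}$. Then $Z_{n^*}$ has law $\mathbf H_\Theta(z,\cdot)$. The edited path has the same hitting state unless the pointer jumps over $n^*$. Such a jump must be made by a round with heads, in a call whose set $J$ contains $\mathrm{cl}(n^*)$.

Call a round *new* if it starts after the present moment. Every cluster in the set $R$ of a new round has been visited by the pointer at a position at least $n$. So once $\mathrm{cl}(n^*)$ belongs to such a set, the pointer is at or beyond $n^*$. It follows that the jump cannot be made by a call issued by a new round. Nor can it be made by a call that has already completed a new round.

The jump must therefore be made by the first new round of the outermost call, or by the first new round of a call issued by an open round. There are at most $1+k(k-1)\le k^2$ such calls. The probability that one of their first new coins shows heads is at most $k^2\eta$. Removing the conditioning, the two hitting laws differ in $\ell_1$ by at most $2(k\eta+k^2\eta)\le4k^2\eta$. ∎

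### A.7 Proof of Lemma 8

Lemma 2 and the definition of the weights give $\operatorname{dist}(t\Phi_{ij},\operatorname{cone}W_j)\le3\alpha/\beta=\zeta$ for $t\in W_i$. By convexity, the distance is at most $\zeta\|x\|$ when $t$ is replaced by any $x\in\operatorname{cone}W_i$.

The matrices $\Phi_{ij}$ have norm at most one. If the distance after $n$ steps is $d_n$, a nearest point of the cone therefore has norm at most $1+d_n$. Hence $d_{n+1}\le d_n+\zeta(1+d_n)$, with $d_0=0$. ∎

### A.8 Proof of Proposition 9

Take a directed path meeting $c$ cycles, let $i$ be its last node, and put $n=\lfloor1/(3\zeta)\rfloor$. Create one variable for each backward walk $\sigma$ from $i$ of length at most $n$, and place it in the cluster where $\sigma$ ends. Give each empty cluster one further variable. Each map $\Phi$ extends walks of length below $n$ by one step and is undefined elsewhere. Prescribe as $b_i$ the point mass at the empty walk.

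By Lemma 8, the point mass at any $\sigma$ is within $e^{1/3}-1<1/2$ of the cone of indices of its cluster. Some vector in that cone thus has more mass at $\sigma$ than everywhere else combined, and so does some index. Different walks need different indices.

Follow the chosen path backwards and insert between $0$ and $(n-k)/(ck)$ full turns around each of the $c$ cycles. This gives at least $((n-k)/(ck))^c$ distinct walks of length at most $n$. Dividing by $k$ gives width $\gtrsim\alpha^{-c}$. ∎

### A.9 Proof of Proposition 10

**An automaton.** Choose functions $C_1,\dots,C_M:\{0,1\}^\ell\to\{0,1\}$, any two of which differ on at least a quarter of the inputs. They exist by greedy selection (Gilbert, 1952). Indeed, by Hoeffding's inequality each choice excludes at most a fraction $\exp(-2^\ell/8)$ of all functions.

The state set $\Sigma$ consists of the pairs $(z,u)$, where $1\le z\le M$ and $u$ is a binary word of length at most $\ell$. Call $(z,\varnothing)$ *root $z$*.

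- If $|u|<\ell$, the letter $x\in\{0,1\}$ leads to $(z,ux)$.
- If $|u|=\ell$ and $z<M$, the letter $C_z(u)$ leads to root $z+1$.

All other transitions are undefined.

**Embedding it in $Q$.** Some strongly connected component has more edges than nodes. It therefore has a node $i$ with two parents inside the component. So there are two simple backward cycles $\mathsf a$ and $\mathsf b$ from $i$, with different first steps and lengths at most $k$.

Let $\pi(i)=\Sigma\times\{0,1,2\}$, and let the cycles act as follows.

- The cycle $\mathsf a$ sends $(s,m)$ to $(s,\min(m+1,2))$.
- For $m\in\{0,1\}$, the cycle $\mathsf b$ sends $(s,m)$ to $(s',0)$, where $s'$ is the successor of $s$ under the letter $m$, if there is one.
- The cycle $\mathsf b$ sends $(s,2)$ to $(\text{root }1,0)$.

To realize these actions by maps $\Phi$, give each variable of $\pi(i)$ a private path of intermediate variables along each of the two cycles. The first steps differ, so there is no conflict. Give each empty cluster one variable. The model has $O(M2^\ell)=O(M\log M)$ variables.

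Identify $\Sigma$ with $\Sigma\times\{0\}$. On this set the walk $\mathsf b$ acts as the letter $0$, and $\mathsf{ab}$ acts as the letter $1$. Either walk sends every variable of $\pi(i)$ into $\Sigma$, or is undefined on it. The walk $\mathsf{aab}$ sends every variable of $\pi(i)$ to root $1$.

**Propagating a concentrated index.** The assumption on $\alpha$ says that $\zeta\le1/(300k(\ell+1))$. For walks of length at most $20k(\ell+1)$, the distance in Lemma 8 is then at most $e^{1/15}-1<0.08$.

Suppose that for some $t\in W_i$ and some such walk $\sigma$, the vector $t\Phi_\sigma$ has mass at least $0.9$ at one root and at most $0.01$ elsewhere. Then a vector in $\operatorname{cone}W_i$ has mass at least $0.82$ at that root and at most $0.09$ elsewhere. Since $0.82>9\cdot0.09$, some index has weight at least $0.9$ at that root.

Apply this observation to any $t\in W_i$ and the walk $\mathsf{aab}$. It gives an index with weight at least $0.9$ at root $1$.

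Now suppose $t$ has weight at least $0.9$ at root $z$, and $z+10\le M$. Form a random word from ten blocks, numbered $r=0,\dots,9$. Block $r$ is a fresh uniform $u\in\{0,1\}^\ell$ followed by the letter $C_{z+r}(u)$. The word leads from root $z$ to root $z+10$, and its walk has length at most $20k(\ell+1)$.

Follow any other variable of $\pi(i)$ along this word. After the first block its image is in $\Sigma$ or undefined. Suppose that at the start of a later block $r$ its image is defined and differs from root $z+r$. There are two cases.

- The image is another root. The codewords then disagree at $u$ with probability at least $1/4$, and the image becomes undefined.
- The image is not a root. It then meets its forced letter among the $\ell$ uniform bits, and becomes undefined with probability at least $1/2$.

An image that coincides with that of root $z$ continues to do so. Hence the variable ends at a state other than root $z+10$ with probability at most $(3/4)^9<0.1$.

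By averaging, some word $\sigma$ leaves mass at most $0.01$ of $t\Phi_\sigma$ outside root $z+10$. The mass at that root is at least $0.9$. The observation above gives an index with weight at least $0.9$ there.

By induction, each of the roots $1,11,21,\dots$ has its own index. So $|W_i|\ge M/10$. ∎

### A.10 Proof of Theorem 3

*Part (a).* The chain terminates within $k$ steps. Apply Proposition 5 and then Lemma 1 with $n=k$ and $\varepsilon=0$.

*Upper bounds for $\mu<1$.* The chain survives each step with probability at most $\mu$. Take $n=\lceil\log4/\log(1/\mu)\rceil$ and $\varepsilon=\alpha/(4n)$. Apply Proposition 5 or 6 with $L=\lceil8/\varepsilon\rceil=O(1/\alpha)$, and then Lemma 1.

*Upper bounds for $\mu=1$.* Apply Lemma 7 with $\eta=\alpha/(8k^2)$. By Markov's inequality, the shortened chain satisfies the hypothesis of Lemma 1 with $n=\lceil4k(2/\eta)^k\rceil=O(\alpha^{-k})$.

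Lift the prescribed indices to the starting states. Take $\varepsilon=\alpha/(4n)$, and apply Proposition 5 or 6 to the shortened chain with $L=\lceil8/\varepsilon\rceil=O(\alpha^{-(k+1)})$. Use the resulting model (2) as the high-level model, and push its indices forward by $\varphi$.

Lemma 1, applied to the intervention values $\mathbf v\circ\varphi$, bounds the error relative to the shortened chain by $2n\varepsilon=\alpha/2$. Lemma 7(ii) adds at most $4k^2\eta=\alpha/2$.

*Lower bounds.* Use Proposition 9 in case (b). In case (c), use Proposition 10 with $\ell+1=\lfloor\mu/(1800k^2\alpha)\rfloor$. The bounds for $N_1$ follow from $N_1\ge N_\mu$. ∎

## B Example: A Non-Linear Obstruction

Take three clusters of $n$ variables each, with
$$X_s=\tfrac12\min(X'_s,X''_s)+\tfrac12U_s,$$
and prescribe the plain average of the $X_s$. Suppose each parent cluster is described by $N$ linear functionals, where $2N<n$.

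The vectors in $[-1,1]^n$ annihilated by all $2N$ functionals form a non-empty polytope. A vertex $\mathbf v$ of this polytope has at least $n-2N$ coordinates equal to $\pm1$. The interventions $(\mathbf X',\mathbf X'')\leftarrow(0,0)$ and $(\mathbf X',\mathbf X'')\leftarrow(\mathbf v,-\mathbf v)$ have the same high-level description. Yet the prescribed average differs between them by at least $(1-2N/n)/2$.

Every high-level model therefore has error at least $(1-2N/n)/4$. No width independent of $n$ achieves an error below $1/4$, although the cluster graph is acyclic and satisfies All-In and One-Child.
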